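\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TM}{\mathcal{M}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\up}{\overline{p}}
\newcommand{\lo}{\underline{p}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\title{Computation Tree Bounds and the Uncomputability\\ of the Tightest Bracket on a True Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation sees a Markov random field (MRF) only through its computation tree. Weller and Jebara used this information to bracket the stationary points of the Bethe free energy, and noticed that their initial bracket also contains the true marginal. We ask for the tightest bracket on a true marginal that the computation tree determines. For associative binary pairwise MRFs, the analogous brackets on stationary points and on the partition function are computable. We prove that the bracket on a true marginal is not: no algorithm approximates its endpoints to within any constant less than $1/2$, even at maximum degree $3$. It is undecidable whether the pseudo-marginal at the global Bethe optimum is within $\epsilon$ of the truth in every model with the same computation tree, or is wrong by $1-2\epsilon$ in one of them. The proof starts from the undecidability theorem that refuted the Aldous--Lyons conjecture. It turns a small difference in free energy into a change of phase by an estimate that holds on all graph covers at once.
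\end{abstract}

\section{Introduction}

Marginal inference in Markov random fields is intractable in general, so it is usually carried out approximately, often by belief propagation (BP) or by minimizing the Bethe free energy \cite{YFW05}. For associative binary pairwise models, Weller and Jebara \cite{WJ13} showed how to approximate the global minimum in polynomial time. Their analysis begins with a sandwich: every stationary point satisfies
\begin{equation}\label{eq:sandwich}
\sigma(\theta_i)\le q_i\le\sigma\Big(\theta_i+\sum_j W_{ij}\Big),
\end{equation}
where $\sigma$ is the sigmoid function and $\theta_i,W_{ij}$ are the model parameters. They remark that the true marginal $p_i$ obeys the same inequalities. They then tighten the bracket on $q_i$ by a message passing procedure, Bethe bound propagation (BBP).

How far can the bracket on $p_i$ be tightened from the same information? The bounds \eqref{eq:sandwich}, and the iterates of BP and BBP under simultaneous updates, depend only on the \emph{computation tree} of node $i$. This is the tree obtained by unwrapping all cycles of the model. A bound on $p_i$ that depends only on this tree must hold in every finite model with the same tree. Hence there is a tightest such bound, which we call the \emph{tree bracket}. Its width measures how much is lost about a marginal by ignoring cycles.

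The tree bracket can be very different from a bracket on stationary points. If $\theta_i=-\sum_jW_{ij}/2$ for all $i$, then symmetry makes it the single point $1/2$, although there may be stationary points close to $0$ and to $1$. On a single cycle, by contrast, the stationary point is unique while the true marginal generally depends on the length of the cycle. One might hope to find the tree bracket by combining bound propagation with the global Bethe optimum and corrections for short cycles. We show that no method can find it.

\subsection{Contribution}

Given a Turing machine and $\epsilon>0$, we construct an associative binary pairwise model of maximum degree $3$ with a distinguished node. The true marginal of this node is at most $\epsilon$, and so is its pseudo-marginal at every global Bethe optimum. If the machine runs forever, the true marginal is at most $\epsilon$ in every finite model with the same computation tree. If the machine halts, it is at least $1-\epsilon$ in one of them (Theorem \ref{thm:main}).

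It follows that the endpoints of the tree bracket cannot be estimated with a better guarantee than that of always answering $1/2$. Also, every valid bounding algorithm that depends only on the computation tree stays above $1-\epsilon$ forever on some model for which $\epsilon$ is a valid bound. The best brackets on the stationary points and on the partition function of the same models are computable, and so is the tree bracket when interactions are weak (Section \ref{sec:easy}).

The proof has three steps. We first express the halting problem as a weighted count of triangles in the covers of a fixed graph. We then build a weakly coupled model, the \emph{sensor}, in which this count is the difference in free energy between two phases. Finally we amplify the sign of the difference into a marginal near $0$ or $1$. The main difficulty is that a cover may rewire every edge, including the edges of the amplifier, and we must control every node of every cover. We do so by a Peierls argument that assumes nothing about girth or expansion.

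\subsection{Related work}

Computation trees are a standard tool for analyzing BP \cite{Wei00,TJ02}. The observation that anonymous message passing cannot distinguish a graph from its covers goes back to Angluin \cite{Ang80}. Brackets on BP fixed points are given in \cite{MK07,WJ13}, and the global Bethe optimum of associative models is studied in \cite{KKL12,WJ13,WJ14,Koe19}.

Bounds on true marginals have been obtained from linear programs \cite{LK03}, and from subtrees and self-avoiding walk trees \cite{Ihl07,MK08}. These methods use the actual cycles of the model. For associative models with fields of one sign, non-backtracking walks give upper bounds on the magnetizations \cite{SKZ17}, and BP is asymptotically exact on locally tree-like graphs when the field is positive \cite{DM10}. With fields of both signs, approximating the partition function is \#BIS-hard \cite{GJ07}. That is a statement about running time on one given model. We know of no earlier study of the tightest bracket that the computation tree determines. The corresponding question for the partition function is answered by results of Ruozzi \cite{Ruo12} and Vontobel \cite{Von13}.

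Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV24} on subgroup tests, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. We use it as a black box. It concerns the average, over a finite labeled graph, of an arbitrary local function, with a gap that shrinks with the machine. We need the marginal of an individual node in a model with only attractive pairwise terms, with a gap close to $1$. Letting an undecidable energy density select a phase is an idea from the undecidability of the spectral gap for quantum lattice systems \cite{CPW15}, where the geometry is fixed. The triangle weight in Section \ref{sec:sensor} is the leading term of the loop series \cite{CC06}, and the induction in Lemma \ref{lem:no} is of the type used by Koteck\'y and Preiss \cite{KP86}.

\section{Preliminaries \& Notation}

A \emph{model} $G$ is a finite connected simple graph $(\mathcal V,\mathcal E)$ on $n$ nodes, with the distribution
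\begin{equation}\label{eq:E}
p(x)=\frac{e^{-E(x)}}{Z(G)},\qquad E(x)=-\sum_{i\in\mathcal V}\theta_ix_i-\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j,\qquad x\in\{0,1\}^{\mathcal V}.
\end{equation}
It is \emph{associative} if all $W_{ij}>0$. When a model is the input to an algorithm, the numbers $e^{\theta_i}$ and $e^{W_{ij}}$ are rational. In intermediate constructions we allow computable real parameters.

We write $p_i(G)$ for the true marginal $p(x_i=1)$, $F$ for the Bethe free energy, $q_i$ for the singleton pseudo-marginals, and $Z_B(G)=\exp(-\min F)$. The parameter $\theta_i$ enters $F$ only through the term $-\theta_iq_i$. In an associative model, every true marginal is nondecreasing in every $\theta_i$, by the FKG inequality.

\subsection{Covers \& the tree bracket}

Let $\Sigma$ be a set of $k<\infty$ \emph{sheets}. A \emph{cover} $H$ of $G$ has a node $(i,\alpha)$ for each $i\in\mathcal V$ and $\alpha\in\Sigma$, called a \emph{copy} of $i$. For each edge $(i,j)$ of $G$, it has a perfect matching between the copies of $i$ and the copies of $j$. Parameters are inherited from $G$, and we allow covers to be disconnected. A walk in $G$ has a unique lift from each copy of its first node, so a closed walk induces a permutation of $\Sigma$.

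For nonempty $S\subseteq\Sigma$, a \emph{restriction} $H_S$ is formed by keeping the nodes on the sheets in $S$ and the edges between them, then completing each partial matching arbitrarily. It is a cover of $G$ with sheets $S$.

The computation tree $T_i$ is the rooted tree of non-backtracking walks from $i$, labeled with the parameters of the model. The \emph{tree bracket} of $i$ is $[\lo_i,\up_i]$, where $\lo_i$ and $\up_i$ are the infimum and supremum of $p_v(H)$ over all models $H$ and nodes $v$ with $T_v\cong T_i$.

\begin{lemma}\label{lem:covers}
Suppose the $\theta_i$ of $G$ are distinct. A node $v$ of a model $H$ has $T_v\cong T_i$ if and only if $H$ is a cover of $G$ and $v$ is a copy of $i$.
\end{lemma}
\begin{proof}
In a cover, lifting walks gives the isomorphism. Conversely, suppose $T_v\cong T_i$. Each node of $H$ appears in $T_v$ together with all its incident edges. Send it to the unique node of $G$ with the same $\theta$. This map preserves parameters, is a bijection on each neighborhood, and sends $v$ to $i$. Since $G$ is connected, it makes $H$ a cover.
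\end{proof}

\subsection{Brackets that can be computed}\label{sec:easy}

We recall two known facts about associative models. First, the BP update is monotone, so from the two extreme initializations it converges to a least and a greatest fixed point. Their beliefs at $i$ depend only on $T_i$, and they enclose $q_i$ at every stationary point. Thus the tightest bracket on stationary points is attained in $G$ itself. Its endpoints can be computed by quantifier elimination, since the fixed point equations are polynomial. Second, every cover with $k$ sheets satisfies $Z_B(G)^k\le Z(H)\le Z(G)^k$ \cite{Ruo12}. The upper bound is attained by $G$, and the lower bound has the right exponential rate by Vontobel's formula \cite{Von13}
\begin{equation}\label{eq:von}
Z_B(G)=\limsup_{k\to\infty}\big(\text{average of }Z(H)\text{ over covers with }k\text{ sheets}\big)^{1/k}.
\end{equation}

The tree bracket is also computable for weak interactions of either sign.

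\begin{theorem}\label{thm:weak}
If the $\theta_i$ are distinct and $c=\max_i\sum_j|W_{ij}|/4<1$, then $\lo_i$ and $\up_i$ can be computed to any accuracy.
\end{theorem}
\begin{proof}
Let $v$ be a copy of $i$ in a cover $H$, and let $S$ be the set of sheets meeting the ball of radius $r$ around $v$, so $|S|\le n^r$. Nodes at distance less than $r$ from $v$ have the same edges in $H$ and $H_S$. Hence the law of $x_v$ given the variables at distance $r$ is the same in both. Since $\sigma'\le1/4$, Dobrushin's comparison theorem \cite[Chapter 8]{Geo11} shows that this law varies by at most $c^r/(1-c)$ with the conditioning. So the finitely many covers with at most $n^r$ sheets determine both endpoints to within $c^r/(1-c)$.
\end{proof}

\section{Halting \& triangles in covers}

\subsection{Subgroup tests}

An \emph{action} of a finite set of generators assigns to each generator a permutation of a finite set $\Sigma$, with $k=|\Sigma|\ge1$. Words in the generators and their inverses act on the right, and $\fix(w)$ is the number of $\alpha\in\Sigma$ with $\alpha w=\alpha$. A \emph{test} consists of a finite set of generators, a finite set $Q$ of words, and a rational function $\phi:2^Q\to[0,1]$. Its value is
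$$\val=\sup_{\text{actions}}\ \frac1k\sum_{\alpha\in\Sigma}\phi(A_\alpha),\qquad A_\alpha=\{w\in Q:\alpha w=\alpha\}.$$
This is the sofic value of a subgroup test in \cite{BCLV24}, with $\phi$ the probability of passing a random challenge. The following result is the combination of Theorems 7.3 and 7.4 of \cite{BCLV24}, the second of which is proved in \cite{BCV24}.

\begin{theorem}[\cite{BCLV24,BCV24}]\label{thm:bclv}
From a Turing machine $\TM$ one can compute a test and a rational $\delta_0>0$ such that $\val=1$ if $\TM$ halts, and $\val\le1-\delta_0$ otherwise.
\end{theorem}

A test may look at several words jointly. We first reduce to one word at a time.

\begin{lemma}\label{lem:linear}
From a test one can compute rationals $\beta_0,\dots,\beta_s$ and nonempty reduced words $w_1,\dots,w_s$, over a larger set of generators, such that
$$\val=\beta_0+\sup_{\text{actions}}\ \frac1k\sum_{j=1}^s\beta_j\,\fix(w_j).$$
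\end{lemma}
\begin{proof}
Add a generator $f$, and a generator $f_A$ for each $A\subseteq Q$. At a point $\alpha$, write $[w,w']$ for the indicator of $\alpha w=\alpha w'$, and write $1$ for the empty word. Define
\begin{align*}
R&=[f,1]+\sum_{w\in Q}[w,f]+\sum_A\big(1-[f_A,1]-[f_A,f]+[f,1]\big),\\
L&=\sum_A\Big(\phi(A)[f_A,1]-\sum_{w\in A}\big([f_A,1]-[f_A,w]\big)-\sum_{w\in Q\setminus A}[f_A,w]\Big).
\end{align*}
Every summand of $R$ is a nonnegative integer. If $R=0$, then $\alpha f$ differs from $\alpha$ and from every $\alpha w$, and each $\alpha f_A$ is either $\alpha$ or $\alpha f$. In that case $[f_A,w]=[f_A,1][w,1]$, so
$$L=\sum_A[f_A,1]\big(\phi(A)-|A\,\triangle\,A_\alpha|\big)\le\phi(A_\alpha).$$
In all cases $L\le M:=2^{|Q|}(1+|Q|)$. Hence $L-MR\le\phi(A_\alpha)$ at every point of every action.

Conversely, extend an action of the old generators to $\Sigma\times\{0,1\}$ by acting on the first coordinate. Let $f$ flip the second coordinate. Let $f_A$ flip it at those points where $A_\alpha\ne A$, and fix the other points. Then $R=0$ and $L=\phi(A_\alpha)$ everywhere. So $\val$ is the supremum of the average of $L-MR$. Finally, the sum of $[w,w']$ over all points is $\fix(w'w^{-1})$, and words that reduce to $1$ contribute to $\beta_0$.
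\end{proof}

\subsection{Counting triangles}

Let $K$ be a simple graph with node weights $r_u$. For a triangle $\Delta$ of $K$, put $r_\Delta=\prod_{u\in\Delta}r_u$. In a cover $\tK$ with $k$ sheets, let $N_\Delta$ be the number of triangles lying over $\Delta$. Define
$$\nu(\tK)=\frac1k\sum_\Delta(r_\Delta-1)N_\Delta,\qquad\nu^*=\sup_{\tK}\nu(\tK).$$

\begin{lemma}\label{lem:triangles}
From $\TM$ one can compute a simple graph $K$, rational weights $r_u\in[3/4,2]$, and rationals $\nu_0$ and $\delta_1>0$, such that $\nu^*\ge\nu_0+\delta_1$ if $\TM$ halts, and $\nu^*\le\nu_0-\delta_1$ otherwise.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:bclv} and Lemma \ref{lem:linear}, and rescale by a positive rational so that $|\beta_j|\le1/4$ for $j\ge1$. It suffices to construct $K$ and a rational $c_0$ with
\begin{equation}\label{eq:nustar}
\nu^*=c_0+\sup_{\text{actions}}\ \frac1k\sum_{j=1}^s\beta_j\,\fix(w_j).
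\end{equation}

Add a new generator $g_j$ for each $j\ge 1$. Take one oriented triangle, a \emph{petal}, for each old or new generator, and glue the petals at a common node. The word $w_jg_j^{-1}$ is cyclically reduced, so it traces a closed walk $v_0,\dots,v_{\ell-1}$ with $\ell\ge6$ that never backtracks, even cyclically. For each $j$ add new nodes $u_0,\dots,u_{\ell-1}$ and $u_*$. Join $u_l$ to $v_l$, $v_{l+1}$, $u_{l+1}$ and $u_*$, with indices modulo $\ell$. This creates the \emph{disc triangles}
$$u_lv_lv_{l+1},\qquad u_lu_{l+1}v_{l+1},\qquad u_*u_lu_{l+1},$$
which triangulate a disc whose boundary is attached along the walk. Since $v_{l-1},v_l,v_{l+1}$ are distinct and $\ell>3$, the resulting graph $K$ has no triangles other than petals and disc triangles.

Give the new nodes weight $2$. In the petal of $g_j$, give one of the two unshared nodes weight $1+\beta_j$. All other weights are $1$. Then $r_\Delta-1$ equals $\beta_j$ on the petal of $g_j$, and $0$ on the other petals. A disc triangle contains a new node and at most one node of weight below $1$, so it has $r_\Delta-1\ge1/2$. Let $c_0$ be the sum of $r_\Delta-1$ over all disc triangles.

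A cover of $K$ defines an action through its petals, and
\begin{equation}\label{eq:score}
k\,\nu(\tK)=c_0k+\sum_j\beta_j\,\fix(g_j)-\sum_{\text{disc }\Delta}(r_\Delta-1)(k-N_\Delta).
\end{equation}
The permutation induced by a triangle $\Delta$ moves $k-N_\Delta$ sheets. The permutation induced by the boundary of a disc is a product of conjugates of those induced by its triangles, one for each triangle. The number of moved sheets is invariant under conjugation and subadditive under products. Hence
$$|\fix(g_j)-\fix(w_j)|\le k-\fix(w_jg_j^{-1})\le\sum_{\Delta\text{ in disc }j}(k-N_\Delta).$$
As $|\beta_j|\le r_\Delta-1$ for every disc triangle, \eqref{eq:score} gives the inequality $\le$ in \eqref{eq:nustar}.

For the reverse inequality, take any action of the old generators, let $g_j$ act as $w_j$, and choose a cover of the petals that induces these permutations. The boundary walk of disc $j$ now lifts to a closed walk from each sheet $\alpha$. Attach to this lift a copy of the disc whose new nodes lie on sheet $\alpha$. The $k$ lifts are at different copies of $v_l$ at step $l$, so this gives a cover of $K$. In it, $N_\Delta=k$ for every disc triangle, and \eqref{eq:score} gives the claim.
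\end{proof}

\section{Reading triangles from a free energy}\label{sec:sensor}

From now on, fix $\TM$, the data of Lemma \ref{lem:triangles}, and a rational $\epsilon\in(0,1/2)$. For each node $u$ of $K$, define $\mu_u^0<1/2<\mu_u^1$ by
$$\mu_u^0(1-\mu_u^0)=\frac1{10},\qquad\mu_u^1(1-\mu_u^1)=\frac{r_u}{10}.$$
Since $r_u\le2$, we have $\mu_u^1-\mu_u^0\ge1/2$.

Let $\tK$ be a cover with sheets $\Sigma$, and let $S\subseteq\Sigma$. Under $\mathbb E_S$, the nodes of $\tK$ carry independent binary variables. The variable at $(u,\alpha)$ has mean $\mu_u^1$ if $\alpha\in S$, and mean $\mu_u^0$ otherwise. For an edge $e$ of $\tK$, let $Y_e$ be the product of the variables at its ends. For a small coupling $t>0$, the log partition function of the sensor is
$$\Phi(S)=\log\mathbb E_S\exp\Big(t\sum_eY_e\Big).$$
The coefficient of $t^r$ in its Taylor series is
\begin{equation}\label{eq:cum}
\frac1{r!}\sum_{e_1,\dots,e_r}\kappa_S(Y_{e_1},\dots,Y_{e_r}),
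\end{equation}
where $\kappa_S$ is the joint cumulant. A term vanishes unless its edges form a connected subgraph, and it depends on $S$ only through the sheets that these edges meet. Let $\Phi_3$ be the Taylor polynomial of degree $3$. All constants in this section are computable from $K$ and its weights, and do not depend on the cover.

\subsection{The cubic approximation}

\begin{lemma}\label{lem:remainder}
There is a constant $c_1$ such that, for $t\le1/c_1$, adding one sheet to $S$ changes $\Phi(S)-\Phi_3(S)$ by at most $c_1t^4$.
\end{lemma}
\begin{proof}
Let $d$ be twice the maximum degree of $K$, so each edge of $\tK$ meets at most $d$ edges, itself included. Given $e_1,\dots,e_r$, join two indices when the corresponding edges meet. This is a dependency graph for the variables $Y_{e_l}$. For $r$ variables bounded by $1$, the joint cumulant has absolute value at most $2^{r-1}$ times the number of spanning trees of a dependency graph \cite[Chapter 9]{FMN16}. By Cayley's formula, the sum of $|\kappa_S|$ over tuples with a given edge in a given position is therefore at most $(2d)^{r-1}r^{r-2}$.

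If $K$ has $m_K$ edges, then at most $2m_K$ edges meet the added sheet. So \eqref{eq:cum} changes by at most
$$4m_K(2d)^{r-1}\,\frac{r^{r-1}}{r!}\le4m_K(2ed)^r.$$
The change in $\Phi$ is real analytic in $t$ on the whole line, so it equals its Taylor series for $|t|<1/(2ed)$. Summing over $r\ge4$ for $t\le1/(4ed)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $\tau=t^3/1000$. There is a computable polynomial $\chi$, the same for all covers, such that
$$\Phi_3(\Sigma)-\Phi_3(\emptyset)=\big(\chi(t)+\tau\,\nu(\tK)\big)k.$$
\end{lemma}
\begin{proof}
For $S=\Sigma$ or $S=\emptyset$, all copies of a node have the same mean. A connected subgraph with at most three edges is an edge, a path with two or three edges, a star with three edges, or a triangle. Each edge, two-edge path and three-edge star of $K$ has exactly $k$ lifts. Each non-backtracking walk of three steps in $K$ also has $k$ lifts, and they are all paths unless the walk goes around a triangle $\Delta$. Up to reversal there are three walks around $\Delta$, one from each node, and each has $k-N_\Delta$ lifts that are paths.

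Thus $\Phi_3(S)$ is $k$ times a fixed polynomial, plus a multiple of $t^3N_\Delta$ for each $\Delta$. Let $a,b,c$ be the means on $\Delta$. The cumulant of the three edges of a triangle is
$$abc\,(1-ab-bc-ca+2abc).$$
The cumulant of a path with successive means $a,b,c,a$ is $a^2bc(1-b)(1-c)$. Each set of three edges occurs in $3!$ orders in \eqref{eq:cum}. So the coefficient of $t^3N_\Delta$ is the triangle cumulant minus the three path cumulants, which simplifies to
$$a(1-a)\,b(1-b)\,c(1-c).$$
This is $r_\Delta/1000$ for $S=\Sigma$, and $1/1000$ for $S=\emptyset$.
\end{proof}

\subsection{Mixed phases}

We must also bound $\Phi_3(S)$ when only some sheets are in $S$. Here attraction helps: an edge between the two phases has a cost of order $t$, which exceeds all its effects at higher orders.

\begin{lemma}\label{lem:mixed}
There is a constant $c_2$ such that, for $t\le1/c_2$ and every $S$,
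$$\Phi_3(S)-\Phi_3(\emptyset)\le\big(\chi(t)+\tau\nu^*\big)|S|.$$
\end{lemma}
\begin{proof}
Assume $S\neq\emptyset$. By Lemma \ref{lem:cubic}, the inequality holds if the left side is computed in a restriction $\tK_S$. We compare its values in $\tK$ and in $\tK_S$.

Let $b_{uv}$ be the number of edges over $(u,v)$ that are added in forming $\tK_S$, and let $b=\sum b_{uv}$. In $\tK$, exactly $b_{uv}$ edges over $(u,v)$ have only their $u$ end on $S$, and exactly $b_{uv}$ have only their $v$ end on $S$. Call these \emph{cut edges}. The coefficient of $t$ in $\tK$, minus that in $\tK_S$, is
$$\sum_{(u,v)}b_{uv}\big(\mu_u^1\mu_v^0+\mu_u^0\mu_v^1-\mu_u^1\mu_v^1-\mu_u^0\mu_v^0\big)=-\sum_{(u,v)}b_{uv}(\mu_u^1-\mu_u^0)(\mu_v^1-\mu_v^0)\le-\frac b4.$$

Now consider connected tuples of two or three edges. Those that miss $S$ contribute nothing. Those made of edges common to $\tK$ and $\tK_S$ contribute equally to both. Every other tuple contains a cut edge or an added edge, so there are at most a constant times $b$ of them. The total difference is therefore at most $-bt/4+c\,bt^2$ for a constant $c$ and $t\le1$. This is nonpositive when also $t\le1/(4c)$.
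\end{proof}

We now fix a rational $t>0$ small enough that Lemmas \ref{lem:remainder} and \ref{lem:mixed} apply and $c_1t^4\le\eta$, where
$$\lambda=\tau\delta_1/2,\qquad\eta=\epsilon\lambda/10.$$
This is possible because $\eta$ is proportional to $t^3$. Define
$$\Psi(S)=\Phi(S)-\Phi(\emptyset)-\big(\chi(t)+\tau\nu_0\big)|S|,\qquad\gamma=\tau(\nu^*-\nu_0).$$
The number $\gamma$ is used only in the analysis. By Lemma \ref{lem:triangles},
\begin{equation}\label{eq:gamma}
\gamma\ge2\lambda\ \text{ if $\TM$ halts},\qquad\gamma\le-2\lambda\ \text{ otherwise}.
\end{equation}
Call two sheets \emph{near} if a node on one is within distance $3$ in $\tK$ of a node on the other. Each sheet is near at most $D$ sheets, itself included, for a constant $D$.

\begin{theorem}\label{thm:sensor}
\emph{(i)} In every cover of $K$, if no sheet of $S$ is near a sheet of $S'$, then
$$\Psi(S\cup S')-\Psi(S')\le(\gamma+\eta)|S|.$$
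\emph{(ii)} There are covers with arbitrarily large $k$ in which $\Psi(\Sigma)\ge(\gamma-2\eta)k$.
\end{theorem}
\begin{proof}
(i) No connected tuple of at most three edges meets both $S$ and $S'$. Hence $\Phi_3(S\cup S')-\Phi_3(S')=\Phi_3(S)-\Phi_3(\emptyset)$. Apply Lemma \ref{lem:mixed}, and apply Lemma \ref{lem:remainder} once for each sheet of $S$.

(ii) Take disjoint copies of a cover with $\nu(\tK)\ge\nu^*-\eta/\tau$, and apply Lemmas \ref{lem:remainder} and \ref{lem:cubic}.
\end{proof}

\section{Amplifying the sign}

We add a node $o$, the \emph{hub}, whose copy on each sheet determines whether that sheet is in $S$. The preference $\gamma$ is tiny, so it matters only if many hubs change together. A cover is free to leave the hubs in small groups, and small groups must then be strongly biased toward $0$. We obtain both effects from cycles attached to the hub. Where such a cycle lifts to a long cycle, it ties many hubs together. Where it lifts to a short cycle, it gives extra weight to the state in which its hubs are all $0$.

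\subsection{The model}

Let $\delta=\min\{\epsilon,\lambda/(4D)\}$. Choose positive integers $h$, $B$, $m$ and $J\ge h$, in this order, so that
\begin{equation}\label{eq:choices}
\begin{aligned}
2e^{-h}&\le\min\big\{\eta,\ e^{-\lambda/4}(1-e^{-\lambda/4})\big\},&\qquad e^{-\lambda B/4}&\le\delta,\\
(1+e^{-hB})^{-m}&\le\delta,&2e^{-J}&\le\min\big\{\eta/m,\ 1-e^{-\lambda/(4m)}\big\}.
\end{aligned}
\end{equation}
Define $J_0>0$ by $\tanh^3(J_0/2)=\tanh(J/2)$.

The model $G_0$ consists of the hub $o$, the graph $K$, and $m$ disjoint triangles $a_jb_jc_j$. The hub is joined to every node of $K$ and to every $a_j$. Put $P_u(1\mid s)=\mu_u^s$ and $P_u(0\mid s)=1-\mu_u^s$. Up to a constant, the energy is given by
\begin{align*}
-E(x)={}&\sum_{u\in K}\log P_u(x_u\mid x_o)+t\sum_{(u,v)\in K}x_ux_v-\big(\chi(t)+\tau\nu_0\big)x_o\\
&-\sum_{j=1}^m\Big(h\,x_{a_j}(1-x_o)+J\,x_o(1-x_{a_j})\Big)\\
&-J_0\sum_{j=1}^m\Big(|x_{a_j}-x_{b_j}|+|x_{b_j}-x_{c_j}|+|x_{c_j}-x_{a_j}|\Big).
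\end{align*}
This has the form \eqref{eq:E}, and every edge weight is positive.

Consider any cover of $G_0$. Label the copies of each neighbor $i$ of $o$ so that $(i,\alpha)$ is adjacent to $(o,\alpha)$. The copies of $K$ then form a cover $\tK$ with sheets $\Sigma$. The walk $a_jb_jc_ja_j$ lifts to a walk from $(a_j,\alpha)$ to $(a_j,\rho_j(\alpha))$, for a permutation $\rho_j$. Every choice of $\tK$ and $\rho_1,\dots,\rho_m$ occurs in some cover.

Summing out the copies of $b_j$ and $c_j$ replaces each lifted walk by a single edge with disagreement penalty $J$, by the definition of $J_0$. These edges form cycles on the copies of $a_j$, which we call \emph{rings}. A ring may have length $1$ or $2$. Let $\Gamma$ be the multigraph consisting of the rings, the hubs, and the \emph{spokes} joining $(o,\alpha)$ to $(a_j,\alpha)$.

Let $\omega$ be the set of nodes of $\Gamma$ with value $1$, and let $S(\omega)$ be the set of sheets whose hubs are in $\omega$. Summing out $\tK$ as well gives
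\begin{equation}\label{eq:law}
\PP(\omega)\propto\exp\big(\Psi(S(\omega))-\cost(\omega)\big).
\end{equation}
Here $\cost(\omega)$ is a sum over the edges of $\Gamma$ that \emph{leave} $\omega$, meaning that they have exactly one end in it. A spoke whose ring end is in $\omega$ costs $h$. Every other leaving edge costs $J$. The cost is additive over the connected components of $\omega$.

\subsection{When the machine does not halt}

A \emph{droplet} is a connected set $C$ of nodes of $\Gamma$ that contains a hub. Give it the weight
$$\wt(C)=e^{-\lambda|S(C)|-\cost(C)}\prod_{\text{rings }R\subseteq C}\big(1+e^{-h|R|}\big)^{-1}.$$

\begin{lemma}\label{lem:droplet}
In every cover and for every sheet $\alpha$,
$$\sum_{C\ni(o,\alpha)}\wt(C)\,e^{\lambda|S(C)|/4}\le\delta.$$
\end{lemma}
\begin{proof}
Open the nodes of $\Gamma$ independently, each hub with probability $e^{-\lambda/4}$ and each ring node with probability $e^{-\lambda/(4m)}$. Let $\pi(C)$ be the probability that $C$ is the open component of $(o,\alpha)$. Since $\sum_C\pi(C)\le1$, it suffices to bound each term of the sum by $\delta\,\pi(C)$.

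Let $C$ contain $s$ hubs, and let it have $n_h$ leaving spokes whose ring end is in $C$, and $n_J$ other leaving edges. Then $C$ contains at most $ms+n_h$ ring nodes. Its outer boundary contains at most $n_h$ hubs and at most $n_J$ ring nodes. By \eqref{eq:choices},
$$\pi(C)\ge e^{-\lambda s/2}\big(e^{-\lambda/4}(1-e^{-\lambda/4})\big)^{n_h}\big(1-e^{-\lambda/(4m)}\big)^{n_J}\ge e^{-\lambda s/2}\,2^{n_h+n_J}e^{-\cost(C)}.$$
Therefore
\begin{equation}\label{eq:ratio}
\frac{\wt(C)\,e^{\lambda s/4}}{\pi(C)}\le e^{-\lambda s/4}\;2^{-n_h-n_J}\prod_{R\subseteq C}\big(1+e^{-h|R|}\big)^{-1}.
\end{equation}

If $s\ge B$, the first factor is at most $\delta$. Suppose $s<B$, and let $R_j$ be the ring through $(a_j,\alpha)$. If some edge incident to $R_j$ leaves $C$, it contributes a factor $1/2$ to \eqref{eq:ratio}. Otherwise $C$ contains all of $R_j$ and all the hubs attached to it. Then $|R_j|\le s<B$, and $R_j$ contributes to the product. In both cases we obtain a factor of at most $(1+e^{-hB})^{-1}$. Different $j$ involve different edges and rings, so \eqref{eq:ratio} is at most $(1+e^{-hB})^{-m}\le\delta$.
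\end{proof}

\begin{lemma}\label{lem:no}
If $\TM$ does not halt, then every copy of $o$ in every cover of $G_0$ has true marginal at most $\epsilon$.
\end{lemma}
\begin{proof}
Call droplets $C,C'$ near if a sheet of $S(C)$ is near a sheet of $S(C')$. A \emph{family} is a nonempty set of pairwise disjoint droplets that is connected under this relation. Fix a sheet $\alpha$. When $(o,\alpha)\in\omega$, let $\cC(\omega)$ be the maximal family of components of $\omega$ that contains this hub. We claim that for every family $\cC$,
\begin{equation}\label{eq:peierls}
\PP\big(\cC(\omega)=\cC\big)\le\prod_{C\in\cC}\wt(C).
\end{equation}

Take $\omega$ with $\cC(\omega)=\cC$, and let $\cR$ be any set of rings contained in members of $\cC$. Form $\omega'$ by removing all members of $\cC$ from $\omega$ and then restoring the rings in $\cR$. Each restored ring $R$ is a component of $\omega'$ and has cost $h|R|$. The set $S=\bigcup_{C\in\cC}S(C)$ has no sheet near $S(\omega')$, by maximality. Since $\gamma+\eta\le-\lambda$ by \eqref{eq:gamma}, Theorem \ref{thm:sensor}(i) and \eqref{eq:law} give
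$$\PP(\omega')\ge\PP(\omega)\prod_{C\in\cC}e^{\lambda|S(C)|+\cost(C)}\prod_{R\in\cR}e^{-h|R|}.$$
For fixed $\cC$, the map $(\omega,\cR)\mapsto\omega'$ is injective. Summing over $\omega$ and $\cR$, and using $\sum\PP(\omega')\le1$, proves \eqref{eq:peierls}.

Let $U_l(\alpha)$ be the sum of $\prod_{C\in\cC}\wt(C)$ over families with at most $l$ members, one of which contains $(o,\alpha)$. We show by induction that $U_l(\alpha)\le\delta$ for all $\alpha$, starting from $U_0=0$. Remove the droplet $C$ that contains $(o,\alpha)$. The rest splits into families with at most $l-1$ members. Each of them contains the hub of one of the at most $D|S(C)|$ sheets near $S(C)$, and different families contain different hubs. Hence
$$U_l(\alpha)\le\sum_{C\ni(o,\alpha)}\wt(C)\,(1+\delta)^{D|S(C)|}\le\delta,$$
by $D\delta\le\lambda/4$ and Lemma \ref{lem:droplet}. Summing \eqref{eq:peierls} over $\cC$ now bounds the marginal by $\delta\le\epsilon$.
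\end{proof}

\subsection{When the machine halts}

Write $G^{y}$ for the model $G$ with $y$ added to every $\theta_i$. Let $\zeta=\eta/(3n_0)$, where $n_0$ is the number of nodes of $G_0$. We prove the lower bound with slightly lowered parameters, to leave room for the next section.

\begin{lemma}\label{lem:yes}
If $\TM$ halts, then $G_0^{-3\zeta}$ has a connected cover in which the copies of $o$ have average true marginal at least $1-\epsilon$.
\end{lemma}
\begin{proof}
Take $\tK$ from Theorem \ref{thm:sensor}(ii), and let every $\rho_j$ be a single cycle of length $k$. This cover is connected. We first use the parameters of $G_0$. Keep only one spoke at each hub and sum over the hubs, then drop one edge of each ring and sum over the rings. By \eqref{eq:choices}, this gives
$$\sum_\omega e^{-\cost(\omega)}\le(1+e^{-h})^k\big(2(1+e^{-J})^k\big)^m\le2^me^{2\eta k}.$$
The configuration of all ones has cost $0$, so the normalizing constant in \eqref{eq:law} is at least $e^{(\gamma-2\eta)k}$. Theorem \ref{thm:sensor}(i) with $S'=\emptyset$ gives $\Psi(S)\le(\gamma+\eta)|S|$. Since $\epsilon\gamma/2\ge\epsilon\lambda=10\eta$,
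$$\PP\big(|S(\omega)|\le(1-\epsilon/2)k\big)\le2^me^{(5\eta-\epsilon\gamma/2)k}\le2^me^{-5\eta k}.$$
Lowering every $\theta_i$ by $3\zeta$ multiplies the probability of any event by at most $e^{3\zeta n_0k}=e^{\eta k}$. For large $k$ the probability above is then still less than $\epsilon/2$, so the mean of $|S(\omega)|/k$ is at least $1-\epsilon$.
\end{proof}

\section{Uncomputability for Associative Models}

It remains to reduce the degree, to make the parameters distinct so that Lemma \ref{lem:covers} applies, and to locate the global Bethe optimum.

\subsection{Reducing the degree}

\begin{lemma}\label{lem:degree}
From an associative model $G_1$ with computable parameters, a node $o$ and a rational $\zeta>0$, one can compute an associative model $G$ that contains the nodes of $G_1$ and has the following properties. Its maximum degree is at most $3$, its $\theta_i$ are distinct, and all $e^{\theta_i},e^{W_{ij}}$ are rational. Each cover $H$ of $G$ contracts to a cover $H_1$ of $G_1$, every $H_1$ arises in this way, and
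\begin{equation}\label{eq:compare}
p_v(H_1^{-\zeta})\le p_v(H)\le p_v(H_1^{\zeta})\qquad\text{for all nodes $v$ of $H_1$}.
\end{equation}
This remains true if $\theta_o$ is raised by $\zeta$ in both $G_1$ and $G$.
\end{lemma}
\begin{proof}
Replace each node $i$ by a path, called its \emph{block}, with one node for each incident edge, and attach each of those edges to its own node. The first node of the block, its \emph{representative}, keeps the name $i$ and the term $\theta_ix_i$. Put a disagreement penalty $\Lambda$ on each edge of the path. Then perturb every parameter by at most $1/\Lambda$ to obtain distinctness and rationality. Blocks are trees, so they lift to disjoint copies of themselves, and contracting these copies gives the correspondence between covers.

Below, $o(1)$ denotes computable bounds that tend to $0$ as $\Lambda\to\infty$. They depend only on the degrees and parameters of $G_1$, and not on the cover. Given all variables outside a block, with or without its representative, the block is constant with probability $1-o(1)$. Now condition on all representatives other than $v$. With probability $1-o(1)$, the block of $v$ and all adjacent blocks are constant. Hence
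$$\PP_H\big(x_v=1\mid\text{other representatives}\big)=\sigma\Big(\theta_v+\sum_wW_{vw}x_w\Big)+o(1),$$
with the parameters of $H_1$ on the right.

The argument of $\sigma$ is bounded, so shifting it by $\pm\zeta$ changes the value by at least a computable positive amount. For large $\Lambda$, the conditional probability therefore lies between those of $H_1^{-\zeta}$ and $H_1^{\zeta}$. Both of these are increasing in the conditioning variables. So the three Gibbs samplers on the representatives can be coupled to stay in order, which proves \eqref{eq:compare}. (This is Holley's argument \cite{Hol74}.) We take $\Lambda$ large enough for both values of $\theta_o$.
\end{proof}

\subsection{Main result \& consequences}

\begin{theorem}\label{thm:main}
From a Turing machine $\TM$ and a rational $\epsilon\in(0,1/2)$, one can compute an associative binary pairwise model $G$ of maximum degree $3$, and a node $o$, such that:
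\begin{enumerate}
\item[(a)] $p_o(G)\le\epsilon$, and $q_o\le\epsilon$ at every global minimum of the Bethe free energy of $G$;
\item[(b)] if $\TM$ does not halt, then $\up_o\le\epsilon$;
\item[(c)] if $\TM$ halts, then $G$ has a connected cover in which the copies of $o$ have average true marginal at least $1-\epsilon$. In particular, $\up_o\ge1-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Construct $G_0$ with $\epsilon/2$ in place of $\epsilon$, and apply Lemma \ref{lem:degree} to $G_1=G_0^{-2\zeta}$ to obtain $G$. Part (c) follows from Lemma \ref{lem:yes} and the first inequality in \eqref{eq:compare}.

Let $G^+$ be $G$ with $\theta_o$ raised by $\zeta$, and let $H^+$ be the cover of $G^+$ corresponding to a cover $H$ of $G$. By the second inequality in \eqref{eq:compare} and monotonicity, the marginal of a copy of $o$ in $H$ or $H^+$ is at most its marginal in the corresponding cover of $G_0$. If $\TM$ does not halt, this is at most $\epsilon/2$ by Lemma \ref{lem:no}. With Lemma \ref{lem:covers}, this proves (b).

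For (a), define
$$\hat q=\frac{\log Z_B(G^+)-\log Z_B(G)}{\zeta}.$$
Evaluating the Bethe free energy of $G^+$ at a global minimum $q$ for $G$ shows that $q_o\le\hat q$. Suppose $\TM$ does not halt. Since $\log Z$ is convex in $\theta_o$, every cover with $k$ sheets satisfies
$$\log Z(H^+)-\log Z(H)\le\zeta\sum_\alpha p_{(o,\alpha)}(H^+)\le\zeta k\epsilon/2.$$
By \eqref{eq:von}, $\hat q\le\epsilon/2$. Also $p_o(G)\le\epsilon/2$, since $G$ is a cover of itself.

To obtain (a) for all machines, we add a check. Compute $\max\{\hat q,\,p_o(G)\}$ to within $\epsilon/4$, using \cite{WJ13} for $\hat q$ and enumeration for $p_o(G)$. Say that $\TM$ \emph{passes} if the computed number is at most $3\epsilon/4$. Passing implies (a), and in that case we output $G$.

Every machine that does not halt passes. So some halting machine passes too, for otherwise the check would decide the halting problem. We can find such a machine by running all machines in parallel. If $\TM$ fails the check, then it halts, and we output the model of the machine just found. That model satisfies (a) and (c).
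\end{proof}

Call an algorithm a \emph{tree-based bound} if, given a model and a node $i$, it emits a finite or infinite sequence of rational upper bounds on $p_i$, and this sequence depends only on $T_i$. It may read the whole tree, and its running time is unrestricted.

\begin{corollary}\label{cor:main}
The following hold for associative binary pairwise models of maximum degree $3$ and every rational $\epsilon\in(0,1/4)$.
\begin{enumerate}
\item No algorithm approximates $\up_i$, or $\lo_i$, to within a constant less than $1/2$.
\item It is undecidable whether the globally optimal $q_i$ is within $\epsilon$ of the true marginal in every model with the same computation tree, or differs from it by at least $1-2\epsilon$ in one such model, given that one of these holds.
\item For every tree-based bound there are a model and a node with $\up_i\le\epsilon$ for which it never emits a number below $1-\epsilon$.
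\end{enumerate}
\end{corollary}
\begin{proof}
For 1, an approximation to $\up_o$ with error $c<1/2$ would separate cases (b) and (c) of Theorem \ref{thm:main}, applied with a parameter smaller than $1/2-c$. Flipping all variables preserves associativity and exchanges $\up_i$ with $1-\lo_i$. Statement 2 is immediate from the theorem.

For 3, every number emitted is valid for all models with the same tree, so it is at least $\up_o$. No number below $1-\epsilon$ is therefore emitted when $\TM$ halts. If one were emitted for every $\TM$ that does not halt, we could decide halting by running the algorithm alongside $\TM$.
\end{proof}

\section{Conclusion \& Extensions}

The sandwich \eqref{eq:sandwich} treats stationary points and true marginals alike, but its optimal refinements for the two are very different. For an associative model, the best bracket on stationary points is computable, and the global Bethe optimum can be approximated in polynomial time. The best bracket on a true marginal admits no nontrivial approximation. The marginal of any one model can of course be found by enumeration. What cannot be computed is how much its computation tree reveals about it. In particular, no computable function of the model bounds the size of the smallest cover in Theorem \ref{thm:main}(c).

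Our edge weights grow with the machine, whereas Theorem \ref{thm:weak} requires weak interactions. We do not know whether the tree bracket is uncomputable when both degrees and weights are bounded by absolute constants. The construction also uses fields of both signs, and the case of fields of one sign is open. Finally, our bad covers rely on a positive density of short cycles, so the theorem does not conflict with guarantees for locally tree-like graphs such as \cite{DM10}.

\end{document}
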